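# Optimal selection of subjects for penalized functional discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional classifiers are often trained on the subjects in the two tails of a continuous score. We ask whether these are the right subjects. We consider a functional linear model whose predictor distribution is unknown and close to Gaussian. The asymptotic prediction risk then depends on the selection rule through a single number: the Bayes risk for a normal mean, with the distribution of the selected scores as prior. The best design, even among sequential designs, is therefore a least favourable prior. It is unique, and consists of both tails and finitely many inner bands. When a small fraction of the cohort is selected, the tails alone are optimal below a sharp signal threshold and suboptimal above it. For a fixed signal and a shrinking fraction, the value of a tail subject tends to zero. The value of an optimally chosen subject tends to that of $1/\rho^2$ random subjects, where $\rho$ is the multiple correlation.

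## 1 Introduction

### 1.1 Background: classes made from a continuous score

Sun (2022) developed penalized optimal scoring for multivariate functional data and applied it to diffusion MRI curves. The two classes were the top and bottom 10% of a memory score, which left 216 of 1038 subjects. The prediction rates in that thesis and in Lila, Zhang & Rane (2021) take the classes as given. However, the investigator chose them, and the choice matters whenever curves cost more than scores. If only a fraction of a cohort can be scanned, which subjects should be scanned?

### 1.2 Extreme-group and two-phase designs

Extreme groups go back to Kelley (1939) and Feldt (1961). They are a special case of two-phase sampling, whose information bounds are characterized by integral equations (Robins, Hsieh & Newey, 1995; Breslow, McNeney & Wellner, 2003).

The closest earlier result is due to Tao, Zeng & Lin (2020). They optimize the semiparametric bound for effects tending to zero, and obtain extreme sampling in the linear model. Zou et al. (2022) allow large effects, for a binary outcome and a particular estimator. Chen & Lumley (2022) optimize for weighted estimators, and Wang, Wang & Miao (2023) for parameters defined without an outcome model. To our knowledge, the efficient design for a linear model with a fixed nonzero effect has not been determined. We determine it for the prediction of a score from functional data.

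Our solution draws on the theory of a bounded normal mean (Casella & Strawderman, 1981; Bickel, 1981). The constants $1.0567$ and $\pi^2$ below come from that theory. Its connection with the selection of subjects appears to be new.

Section 2 gives the exact asymptotic risk of every selection rule. Section 3 finds the best rule, and Section 4 returns to the decile design. The design theorems are proved in Appendix A and the risk theorem in Appendix B.

### 1.3 Setup and Notation

The cohort consists of $N$ independent copies of $(X,Y)$, where $X\in\mathcal L^2([0,1])^p$ has an unknown law $P$ and
$$Y=\langle X,\beta\rangle+e,\qquad e\sim N(0,1)\text{ independent of }X .$$
The odds of the upper tail of $Y$ against the lower tail increase with $\langle X,\beta\rangle$. Hence $\beta$ is an optimal discriminant direction for every $P$ and every tail fraction.

All scores $Y_i$ are observed. The curves $X_i$ are observed only when $S_i=1$. The budget is $n=qN$ scans, with $q\in(0,1)$ fixed.

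We evaluate designs near a reference pair $(P_0,\beta_0)$, where $P_0$ is centered Gaussian with covariance operator $L_C$. Write
$$\|g\|_C^2=\langle g,L_Cg\rangle,\qquad a=\|\beta_0\|_C>0,\qquad \rho^2=\frac{a^2}{1+a^2}.$$
Expectation under the reference pair is $E_0$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

A *selection rule* is a function $\omega:\mathbb R\to[0,1]$ with $E_0\,\omega(Y)=q$. It scans subject $i$ independently with probability $\omega(Y_i)$. Put
$$t=\Phi^{-1}(1-q/2),\qquad m=at .$$
The *tail rule* $\omega_{\rm tail}$ scans the subjects whose scores lie more than $t$ standard deviations from zero.

### 1.4 Rationale for a normal mean problem

Under the reference pair, let $\Theta=\rho Y$ and $U=\langle X,\beta_0\rangle/\rho$. Then
$$\Theta\sim N(0,a^2),\qquad U=\Theta+W,\qquad W\sim N(0,1)\text{ independent of }\Theta .$$
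Selection changes the law of $\Theta$ but not that of $W$. Let $\mu_\omega$ be the law of $\Theta$ given $S=1$. As $\omega$ varies, $\mu_\omega$ ranges over the probability laws
$$\mathcal M=\{\mu:\ \mu\le N(0,a^2)/q\}.$$
The tail rule selects $|\Theta|>m$.

For an estimator $\delta$ of a normal mean, let $R_\delta(\theta)=E\{\delta(\theta+W)-\theta\}^2$. For a prior $\mu$, denote the posterior mean by $\delta_\mu$, its risk function by $R_\mu$, and the Bayes risk by $r(\mu)=\int R_\mu\,d\mu$. Define the *value* of a rule as
$$\boxed{J(\omega)=E_0\big[\operatorname{Var}(Y\mid X,S=1)\,\big|\,S=1\big]=r(\mu_\omega)/\rho^2 .}$$
Random sampling has $J=1$. Comparison with the best linear estimator gives
$$r(\mu)\le \frac{\int\theta^2d\mu}{1+\int\theta^2d\mu}<1, \tag{1}$$
so $J<1/\rho^2$ for every rule. We write $r^*=\sup_{\mathcal M}r$ and $J^*=r^*/\rho^2$.

## 2 Prediction risk of a design

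### 2.1 Regularized estimation

Let $\mathcal H\subset\mathcal L^2([0,1])^p$ be a reproducing kernel Hilbert space with kernel operator $L_K$. A product of Sobolev spaces is one example. For a rule $\omega$, put
$$A(z)=\log\int\omega(y)e^{yz-y^2/2}\,dy .$$
We use the penalized conditional likelihood estimator
$$\boxed{\hat\beta=\arg\min_{b\in\mathcal H}\ \frac1n\sum_{i=1}^N S_i\big\{A(\langle X_i,b\rangle)-Y_i\langle X_i,b\rangle\big\}+\frac\lambda2\|b\|_{\mathcal H}^2 .} \tag{2}$$
This is a convex problem and does not involve $P$. For constant $\omega$ it is penalized least squares. For the tail rule it is a penalized form of truncated regression (Hausman & Wise, 1977).

### 2.2 Theory

Let $\tau_1\ge\tau_2\ge\dots$ be the eigenvalues of the sandwich operator $L_K^{1/2}L_CL_K^{1/2}$ (Cai & Yuan, 2012). Let $D(\lambda)=\sum_k\tau_k/(\tau_k+\lambda)$.

**Assumption 1.** $\beta_0\in\mathcal H$, and $\tau_k\asymp k^{-\nu}$ for some $\nu>1$.

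**Assumption 2.** $\lambda\asymp n^{-\nu/(\nu+1)}$. We put $s^2=1/(n\lambda)$, so that $s^2\asymp1/D(\lambda)\to0$.

**Assumption 3.** For a sequence $\eta\to0$ with $\eta/s\to\infty$, the pair $(P,\beta)$ lies in the following neighbourhood $\mathcal N_n$. First, $\|\beta-\beta_0\|_C\le\eta$ and $\|\beta\|_{\mathcal H}\le\log n$. Second, $X\sim P$ can be coupled with $X_0\sim P_0$ so that
$$\big(E|\langle X-X_0,g\rangle|^k\big)^{1/k}\le\eta\sqrt k\,\|g\|_C\qquad\text{for all }g\text{ and all }k\ge2 .$$

The neighbourhood contains non-Gaussian laws. Within it, $\|\tilde\beta-\beta\|_C^2$ equals the out-of-sample risk $E^*\langle X^*,\tilde\beta-\beta\rangle^2$ up to a factor $1+O(\eta)$.

To obtain exact constants, we use the Bayes-minimax criterion suggested by the Gaussian prior associated with the penalty (Wahba, 1990):
$$\mathcal R_n=\sup_\Pi\int E_{P,\beta}\|\tilde\beta-\beta\|_C^2\;d\Pi(P,\beta).$$
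The supremum is over all distributions $\Pi$ on $\mathcal N_n$ such that $\int\langle\beta-\beta_0,g\rangle_{\mathcal H}^2\,d\Pi\le s^2\|g\|_{\mathcal H}^2$ for every $g\in\mathcal H$.

A general *design* may be randomized and sequential, with each choice depending on all scores and on the curves already seen. We require only that its expected number of scans be at most $n(1+o(1))$, uniformly over $\mathcal N_n$. Finally, let
$$B(x)=\sum_k\frac{s^2\tau_k}{1+x s^2\tau_k}.$$

**Theorem 2.1** Under Assumptions 1 to 3, as $n\to\infty$:

(a) For every selection rule $\omega$, the estimator (2) satisfies
$$\boxed{\mathcal R_n(\omega,\hat\beta)\ \sim\ \inf_{\tilde\beta}\mathcal R_n(\omega,\tilde\beta)\ \sim\ B\big(nJ(\omega)\big).}$$

(b) The infimum of $\mathcal R_n$ over all designs and all estimators is asymptotic to $B(nJ^*)$.

Thus $n$ subjects selected by $\omega$ are worth $nJ(\omega)$ random subjects. The factor is the same for every kernel, covariance and number of functional predictors. The order $B(nJ)\asymp n^{-\nu/(\nu+1)}$ is the rate in Sun (2022). The lower bounds also apply to estimators that retain only the class labels, such as optimal scoring. The proof is in Appendix B.

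## 3 The optimal design

### 3.1 Form of the solution

**Theorem 3.1** For every $q$ and $\rho$, the value $J$ has a maximizer $\omega^*$, unique up to null sets. A rule $\omega$ is this maximizer if and only if, for some constant $c$,
$$\boxed{\omega(y)=1\{R_{\mu_\omega}(\rho y)>c\}\quad\text{almost everywhere}.} \tag{3}$$
The selected set is symmetric. It consists of two unbounded tails and finitely many bounded intervals, possibly none.

In words, one should scan the subjects whose scores are hardest to recover from their curves within the selected sample. Condition (3) is an equivalence theorem in the sense of Kiefer & Wolfowitz (1960).

### 3.2 When the tails are optimal

Let $m_0\approx1.0567$ be the constant of Casella & Strawderman (1981). It is the unique positive root of
$$E\tanh^2(xW)=E\{1-\tanh(x^2+xW)\}^2 .$$
Recall that $m=t\rho/\sqrt{1-\rho^2}$.

**Theorem 3.2**

(a) For every $q$, the tail rule is optimal if $m^2+2\rho^2\le1/2$. It is not optimal if $m\ge3/2$.

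(b) For every $\varepsilon>0$ there is $q_0>0$ such that, for all $q<q_0$ and all $\rho$,
$$\boxed{\omega_{\rm tail}\text{ is optimal if }m\le m_0-\varepsilon,\qquad\text{and is not optimal if }m\ge m_0+\varepsilon .}$$

Optimality here means exact maximization of $J$ at the given nonzero effect.

### 3.3 Selecting a small fraction

Let $r_{\rm mm}(x)$ be the minimax risk for a normal mean restricted to $[-x,x]$. It equals the largest Bayes risk of a prior on that interval. Note that $t^2\sim2\log(1/q)$ as $q\to0$.

**Theorem 3.3** Let $q\to0$.

(a) If $m\to m_1\in(0,\infty)$, then $r^*\to r_{\rm mm}(m_1)$.

(b) If $\rho$ is fixed, then
$$\boxed{J^*=\frac1{\rho^2}\Big(1-\frac{\pi^2+o(1)}{m^2}\Big),\qquad J(\omega_{\rm tail})\le\frac{1+o(1)}{(1-\rho^2)\,t^2}\longrightarrow0 .}$$

(c) If $\rho$ is fixed, then the law of $\Theta/m$ among the optimally selected subjects converges weakly to the density $\cos^2(\pi x/2)$ on $[-1,1]$. The number of selected intervals is at least $(1+o(1))\rho t/(\pi\sqrt3)$.

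The limiting density in (c) peaks at the median score. It vanishes at $\pm1$, where the tail rule puts all of its limiting mass.

The tails fail because very extreme groups are almost perfectly separated and almost constant in score. The curves then nearly determine the score, and the likelihood in (2) becomes flat. A related loss of efficiency occurs in logistic regression for well-separated classes (Efron, 1975).

## 4 Application to the decile design

For the top and bottom 10%, we have $q=0.2$ and $t=1.2816$. Within our model, the results give the following.

- By Theorem 3.2(a), the decile design is exactly optimal for $\rho^2\le0.12$. It is not optimal for $\rho^2\ge0.58$.
- At $\rho^2=0.9$, inequality (6) below gives $J(\omega_{\rm tail})<0.73$. The deciles are then worse than a random sample of the same size.
- By (1), $J(\omega_{\rm tail})\le1+t\phi(t)/\bar\Phi(t)<3.25$ for every $\rho$. If the whole cohort has already been scanned, discarding the middle 80% loses at least 35% of the effective sample size.

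## 5 Conclusion & Discussion

Selecting subjects for functional discriminant analysis amounts to choosing a least favourable prior for a normal mean. Extreme groups solve this problem for weak signals. For stronger signals, or larger cohorts at a fixed budget, inner bands are needed.

The inner bands are needed because the predictor law is unknown. If that law is known to be Gaussian, the construction in Appendix B.4 remains available with linear $\delta$, whose risk is largest in the tails. It shows that no design then has value above $v_2/\{\rho^2(1+v_2)\}$, where $v_2$ is the second moment of the tail prior. In the regime of Theorem 3.3(a), $v_2\to m_1^2$. Moreover, $r_{\rm mm}(x)\ge0.8\,x^2/(1+x^2)$ (Donoho, Liu & MacGibbon, 1990). In that regime, knowing Gaussianity could raise the effective sample size by at most 25% over the optimal band design.

Our results assume normal errors with known variance and no inexpensive covariates. The efficiency statements are local to a Gaussian predictor law, and the limit $q\to0$ is taken after $n\to\infty$. The optimal rule depends on $\rho$, which in this model is determined by the variance of the scores.

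## Appendix A Derivations

We use the identities of Brown (1971). If $p_\mu=\mu*\phi$ and $I$ denotes Fisher information for location, then
$$\delta_\mu(u)=u+p_\mu'(u)/p_\mu(u),\qquad r(\mu)=1-I(p_\mu).$$
Also, $\delta_\mu'(u)=\operatorname{Var}(\Theta\mid U=u)\ge0$. The letter $C$ denotes constants that may change from line to line.

### A.1 Growth bounds

Let $\bar\omega(z)=\int\omega(y)\phi(y-z)\,dy$. Since $\phi(y-z)\ge\phi(0)e^{-y^2-z^2}$, we have $\bar\omega(z)\ge e^{-z^2}/C$.

Under the density $\omega(y)\phi(y-z)/\bar\omega(z)$, it follows that $Ee^{(Y-z)^2/4}\le Ce^{z^2}$. Hence $E|Y|^k\le C_k(1+|z|)^k$. The derivatives of $A$ are the cumulants of this density, so
$$|A^{(k)}(z)|\le C(1+|z|)^k,\qquad k=1,2,3. \tag{4}$$
Since $\delta_{\mu_\omega}(u)=\rho A'(\rho u)$, every Bayes rule for a prior in $\mathcal M$ has at most linear growth. Its risk function is therefore real analytic.

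### A.2 Theorem 3.1

**Existence.** The selection rules form a weak-* compact subset of $L^\infty$. The Bayes risk $r(\mu_\omega)$ is the infimum of the continuous functionals $\int R_\delta\,d\mu_\omega$ over rules $\delta$ of linear growth. It is upper semicontinuous, so a maximizer $\mu^*$ exists. Write $R=R_{\mu^*}$.

**Characterization.** For $\mu\in\mathcal M$ and $0<x<1$, let $\mu_x=(1-x)\mu^*+x\mu$. Then
$$r^*\ge r(\mu_x)\ge(1-x)r^*+x\int R_{\mu_x}\,d\mu .$$
As $x\to0$, $\delta_{\mu_x}\to\delta_{\mu^*}$ pointwise. Fatou's lemma gives $\int R\,d\mu\le r^*$. Thus $\mu^*$ maximizes the linear functional $\int R\,d\mu$ over $\mathcal M$.

The function $R$ is not constant. Otherwise it would equal $r^*<1$, whereas the minimax risk for an unrestricted normal mean is 1. By analyticity its level sets are discrete. The linear functional therefore has a unique maximizer, which selects $\{R>c\}$ for some $c\le r^*<1$.

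Any other optimal $\mu$ satisfies $r^*=r(\mu)\le\int R\,d\mu\le r^*$, and so equals $\mu^*$. Uniqueness implies symmetry.

Conversely, suppose that $\mu'$ maximizes $\int R_{\mu'}\,d\mu$ over $\mu\in\mathcal M$, as it does under (3). Then $r(\mu)\le\int R_{\mu'}\,d\mu\le r(\mu')$ for every $\mu\in\mathcal M$, so $\mu'$ is optimal.

**Both tails are selected.** Let $b(\theta)=E\delta_{\mu^*}(\theta+W)-\theta$. We use three facts.

1. We have $b'\ge-1$, because $\delta_{\mu^*}$ is nondecreasing.
2. If $b(\theta)<-1$, then $R(\theta)>1>c$, so $\theta$ is selected.
3. The function $b$ is the derivative of $E\log p_{\mu^*}(\theta+W)$, which is at most $C-\theta^2/\{2(1+a^2)\}$. Hence $\liminf_{\theta\to\infty}b(\theta)=-\infty$.

We claim that if $\theta_0$ is large and all of $(\theta_0-4,\theta_0)$ is selected, then $b(\theta_0)<-1$. Given $U=\theta_0+x$, the posterior density of $v=\Theta-\theta_0$ on the selected set is proportional to
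$$e^{-\theta_0v/a^2}k_x(v),\qquad k_x(v)=e^{xv-v^2/(2\rho^2)}.$$
Bounding the normalizing constant below by the integral over $(-4,-3)$, we obtain
$$E[(v+2)_+\mid U=\theta_0+x]\le e^{-\theta_0/a^2}\,\frac{\int(v+2)_+k_x(v)\,dv}{\int_{-4}^{-3}k_x(v)\,dv}\le Ce^{-\theta_0/a^2}e^{\rho^2x^2/2+5|x|}.$$
The right side is integrable against $\phi(x)$, because $\rho<1$. Thus $b(\theta_0)\le-2+Ce^{-\theta_0/a^2}$, which proves the claim.

By fact 3, choose a large $\theta_1$ with $b(\theta_1)<-5$. By fact 1, $b<-1$ on $[\theta_1-4,\theta_1]$. A first point $\theta_0>\theta_1$ with $b(\theta_0)=-1$ would contradict fact 2 and the claim. Hence all of $(\theta_1,\infty)$ is selected. Finally, $R-c$ has finitely many zeros in $[-\theta_1,\theta_1]$. ∎

### A.3 Theorem 3.2

Here $\delta$ and $R$ belong to the tail prior. The posterior given $U=u$ is $N(\rho^2u,\rho^2)$ restricted to $|\theta|>m$. The restricting event has probability at least $2\bar\Phi(m/\rho)$. Among events of at least this probability, the two tails maximize the conditional second moment of a standard normal variable. Since $x\phi(x)/\bar\Phi(x)\le1+x^2$, we obtain
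$$E[(\Theta-\rho^2u)^2\mid U=u]\le\kappa:=m^2+2\rho^2 . \tag{5}$$
In particular, $0\le\delta'\le\kappa$ and $|\delta(u)|\le\rho^2|u|+\sqrt\kappa$.

**Part (a).** With $U=\theta+W$,
$$\tfrac12R'(\theta)=\theta\,E\{1-\delta'(U)\}-E[\delta(U)\{1-\delta'(U)\}].$$
Suppose $\kappa\le1/2$ and $\theta>0$. The function $\delta(1-\delta')$ is odd, and is at most $\kappa u$ for $u>0$. Also $\phi(u-\theta)\ge\phi(u+\theta)$ for $u>0$. The last expectation is therefore at most $\kappa\theta$, and $R'(\theta)\ge2\theta(1-2\kappa)\ge0$. Hence the tail prior maximizes $\int R\,d\mu$, and is optimal by A.2.

For the second statement, symmetry gives $\delta(u)=E[\,|\Theta|\tanh(u|\Theta|)\mid U=u]$. Thus $|\delta(u)|\ge m\tanh(m|u|)$, and
$$R(0)\ge m^2\{1-E\operatorname{sech}^2(mW)\}\ge m^2-m\sqrt{2/\pi}.$$
This exceeds 1 when $m\ge3/2$, whereas optimality would require $R(0)\le c<1$.

**Part (b).** By part (a) and a subsequence argument, it suffices to treat $q\to0$ and $m\to m_1\in(0,3/2]$ with $m_1\ne m_0$. In this limit $\rho\to0$.

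The overshoot $|\Theta|-m$ is stochastically at most $a/t$ times a standard exponential variable. The tail prior therefore converges to the symmetric prior on $\pm m_1$, and $\delta(u)\to\delta_1(u)=m_1\tanh(m_1u)$. Let $R_1$ be the risk function of $\delta_1$. By (5) and dominated convergence, $R\to R_1$ and $R'\to R_1'$ locally uniformly. By (5) again, $R(\theta)\to\infty$ as $\theta\to\infty$, uniformly along the sequence.

The shape of $R_1$ follows from a sign-change argument, as in Casella & Strawderman (1981). Stein's identity and $\delta_1''=-2\delta_1\delta_1'$ give
$$R_1'(\theta)=4e^{-\theta^2/2}\int_0^\infty F(u)\phi(u)\sinh(\theta u)\,du,\qquad F=u(1-\delta_1')-\delta_1(1+\delta_1').$$
On $u>0$, the ratio $u/\delta_1$ increases and $\delta_1'$ decreases. Hence $F/\delta_1$ is negative where $\delta_1'\ge1$, and strictly increasing afterwards. So $F$ changes sign at most once, from negative to positive.

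For $\theta'>\theta>0$, the ratio $\sinh(\theta'u)/\sinh(\theta u)$ is strictly increasing in $u$. Consequently $R_1'(\theta)\ge0$ implies $R_1'(\theta')>0$.

The two sides of the equation defining $m_0$, evaluated at $x=m_1$, are $R_1(0)/m_1^2$ and $R_1(m_1)/m_1^2$. The left side increases strictly from 0 to 1. The right side is the Bayes risk for a random sign at signal strength $x$, and decreases from 1 to 0.

If $m_1<m_0$, then $R_1(0)<R_1(m_1)$. There is then $\theta_2\in(0,m_1)$ such that $R_1'>0$ on $[\theta_2,\infty)$ and $R_1<R_1(m_1)$ on $[0,\theta_2]$. By the convergence above, $R(\theta)-R(m)$ eventually has the sign of $|\theta|-m$. This is (3).

If $m_1>m_0$, then eventually $R(0)>R(m)$, which contradicts (3). ∎

### A.4 Theorem 3.3

Two observations apply in both regimes.

1. Under every $\mu\in\mathcal M$, $|\Theta|$ is stochastically at most $m+(a/t)\mathcal E$, where $\mathcal E$ is standard exponential.
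2. On $|\theta|\le(1-\varepsilon)m$, the density bound defining $\mathcal M$ is at least $\phi((1-\varepsilon)t)/(aq)$, which tends to infinity. Uniformly bounded probability densities on this interval therefore eventually belong to $\mathcal M$.

**Part (a).** Consider convergence of laws in the weak sense together with their second moments. By the two observations, every sequence from the sets $\mathcal M$ has a subsequence converging to a law on $[-m_1,m_1]$. Every such law is also a limit of feasible laws.

The Bayes risk is continuous under this convergence. Indeed,
$$r(\mu)=\int\theta^2d\mu-\int\delta_\mu^2\,p_\mu\,du .$$
The last integrand converges pointwise. It is dominated by $\int\theta^2\phi(u-\theta)\,d\mu(\theta)$, which converges both pointwise and in integral. Hence $r^*\to r_{\rm mm}(m_1)$.

**The optimal value in (b), and part (c).** We follow the rescaling argument of Bickel (1981). The quantity $m^2\{1-r(\mu)\}$ is the Fisher information of $U/m$. By observation 1, the laws of $U/m$ are tight, and their limit points are supported on $[-1,1]$.

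Fisher information is weakly lower semicontinuous (Huber, 1964). By Wirtinger's inequality, its minimum over laws on $[-1,1]$ is $\pi^2$, attained only by $\cos^2(\pi x/2)$. Thus $\liminf m^2(1-r^*)\ge\pi^2$.

By observation 2, the cosine-squared prior on $|\theta|\le(1-\varepsilon)m$ is eventually feasible. Convolution cannot increase Fisher information, so $\limsup m^2(1-r^*)\le\pi^2/(1-\varepsilon)^2$. This proves the expansion of $J^*$. Uniqueness of the minimizer gives the weak limit of $U/m$, and hence of $\Theta/m$.

Suppose there are $N_b$ selected intervals. One of them has $\mu^*$-mass at least $1/N_b$. Restricting a normal law to an interval does not increase its variance, so $U$ has conditional variance at most $1+a^2$ on that component. A density with variance $\sigma^2$ has supremum at least $(12\sigma^2)^{-1/2}$. Therefore
$$\frac{2}{N_b\sqrt{12(1+a^2)}}\le2\sup p_{\mu^*}\le\int|p_{\mu^*}'|\le\sqrt{1-r^*},$$
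which gives the bound on $N_b$.

**The tail rule in (b).** Let $\ell$ and $v$ be the mean and variance of $|\Theta|$ under the tail prior, and put $k=v/(1+v)$. The oracle rule $kU+(1-k)\ell\operatorname{sgn}\Theta$ has mean squared error $k$. Replacing $\operatorname{sgn}\Theta$ by $\operatorname{sgn}U$ changes it only on an event of probability at most $\bar\Phi(m)$. Hence, for every $q$ and $\rho$,
$$\rho\sqrt{J(\omega_{\rm tail})}\le\sqrt k+2(1-k)\,\ell\sqrt{\bar\Phi(m)} . \tag{6}$$
For fixed $\rho$, the variable $t(|\Theta|-m)/a$ converges in law to $\mathcal E$ and is stochastically dominated by it. Thus $v\sim a^2/t^2$ and $\ell\sim m$. The second term of (6) is exponentially small in $t^2$, and the bound follows. ∎

## Appendix B Excess Prediction Risk

### B.1 Setup

Inner products and norms without subscripts are now those of $\mathcal H$, except that $\langle X,g\rangle$ remains the $\mathcal L^2$ pairing. Put $V=L_KX$, so that $\langle V,g\rangle=\langle X,g\rangle$. Let $T=E_0[V\otimes V]$. Its nonzero eigenvalues are the $\tau_k$, and $\|g\|_C^2=\langle g,Tg\rangle$.

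Write $D=D(\lambda)\asymp n\lambda$, and note that
$$B(nJ)=\frac1n\sum_k\frac{\tau_k}{J\tau_k+\lambda}\asymp\lambda .$$
All bounds below are uniform over $\mathcal N_n$.

Fix $\omega$. Put $J=J(\omega)$, $Z=\langle X,\beta\rangle$ and $w=\bar\omega A''/q$. By (4), the positive function $w$ and its derivative have polynomial growth. Define
$$G=\frac1n\sum_iS_i\{Y_i-A'(Z_i)\}V_i,\qquad H=E[w(Z)\,V\otimes V].$$
Then $EG=0$ and $E[G\otimes G]=H/n$.

Let $\gamma=T\beta_0/a$, so that $\gamma\otimes\gamma\le T$. Under the reference pair, $V-\gamma Z/a$ is centered and independent of $Z$. There $H$ equals
$$H_0=J(T-\gamma\otimes\gamma)+J'\,\gamma\otimes\gamma,\qquad J'=E_0[w(Z)Z^2]/a^2>0 .$$
Under the coupling in Assumption 3, $Z$ differs from $\langle X_0,\beta_0\rangle$ by $O(\eta)$ in every $L^k$. Hölder's inequality gives
$$|\langle g,(H-H_0)g'\rangle|\le C\eta\|g\|_C\|g'\|_C . \tag{7}$$
In particular, $T/C\le H\le CT$. The same coupling shows that the expected number of scans is $n(1+O(\eta))$.

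### B.2 Linearization

Let $\Delta=(H+\lambda)^{-1}(G-\lambda\beta)$. We show that
$$E\|\hat\beta-\beta-\Delta\|_C^2=o(\lambda). \tag{8}$$

Put $Q=(T+\lambda)^{-1/2}$ and $|g|_\lambda=\|Q^{-1}g\|$. Put $\kappa_n=D/\sqrt n\asymp\sqrt{\lambda D}$. Since $\nu>1$, this is of the order of a negative power of $n$. Let
$$\hat H(b)=\frac1n\sum_iS_iA''(\langle V_i,b\rangle)\,V_i\otimes V_i .$$

Assumption 3 and Minkowski's inequality give $(E\|QV\|^k)^{1/k}\le C_k\sqrt D$. We apply the Marcinkiewicz–Zygmund inequality in Hilbert space, using the Hilbert–Schmidt norm for operators, and then Markov's inequality. For any fixed $\varepsilon>0$, the following bounds hold outside an event of probability $O(n^{-k})$ for every $k$:
$$\max_i\Big(|Z_i|+\frac{\|QV_i\|}{\sqrt D}\Big)\le n^\varepsilon,\qquad\|QG\|\le n^\varepsilon\sqrt\lambda,$$
$$\|Q(\hat H(\beta)-H)Q\|_{op}\le n^\varepsilon\kappa_n,\qquad\Big\|\frac1n\sum_iQV_i\otimes QV_i\Big\|_{op}\le C .$$

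Choose $\varepsilon$ so that $n^{8\varepsilon}\kappa_n\to0$. On the ball $|g|_\lambda\le n^{2\varepsilon}\sqrt\lambda$, we have $|\langle V_i,g\rangle|\le Cn^{3\varepsilon}\kappa_n$. By (4),
$$\|Q(\hat H(\beta+g)-H)Q\|_{op}\le Cn^{6\varepsilon}\kappa_n .$$
The objective (2) is thus uniformly strongly convex on this ball in the norm $|\cdot|_\lambda$. Its gradient at $\beta$ is $\lambda\beta-G$, and $\|Q(\lambda\beta-G)\|\le2n^\varepsilon\sqrt\lambda$. Hence $\hat\beta-\beta$ lies in the ball. The first-order condition then yields
$$|\hat\beta-\beta-\Delta|_\lambda\le Cn^{8\varepsilon}\kappa_n\sqrt\lambda=o(\sqrt\lambda).$$

On the exceptional event, convexity bounds $\lambda\|\hat\beta\|$ by the norm of the gradient at zero, whose fourth moment is bounded. The fourth moment of $\Delta$ is also at most polynomial in $n$. By the Cauchy–Schwarz inequality, that event contributes $o(\lambda)$. This proves (8).

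### B.3 Bias and variance

Let $\Delta_1=(JT+\lambda)^{-1}(G-\lambda\beta)$. Then
$$(H+\lambda)(\Delta-\Delta_1)=(JT-H)\Delta_1 .$$
Taking the inner product with $\Delta-\Delta_1$ and using (7) gives
$$\|\Delta-\Delta_1\|_C\le C\eta\|\Delta_1\|_C+C|\langle\gamma,\Delta_1\rangle| .$$
Since $\|(JT+\lambda)^{-1}\gamma\|\le\|\beta_0\|/(aJ)$,
$$E\langle\gamma,\Delta_1\rangle^2\le C(n^{-1}+\lambda^2\log^2n)=o(\lambda).$$
It therefore suffices to bound the risk of $\Delta_1$.

By (7), its variance is
$$\frac1n\operatorname{Tr}\{T(JT+\lambda)^{-2}H\}=\frac1n\sum_k\frac{J\tau_k^2}{(J\tau_k+\lambda)^2}+O\Big(\frac{1+\eta D}{n}\Big).$$
For the bias, write $\beta=\beta_0+(\beta-\beta_0)$. Dominated convergence gives $\|\lambda(JT+\lambda)^{-1}\beta_0\|_C^2=o(\lambda)$. The condition on $\Pi$ gives
$$\int\|\lambda(JT+\lambda)^{-1}(\beta-\beta_0)\|_C^2\,d\Pi\le\frac1n\sum_k\frac{\lambda\tau_k}{(J\tau_k+\lambda)^2}.$$
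The two sums add to $B(nJ)$. With (8), this proves $\mathcal R_n(\omega,\hat\beta)\le(1+o(1))B(nJ)$. Taking $\omega=\omega^*$ gives the upper bound in part (b).

### B.4 A least favourable family

Fix a smooth rule $\delta$ of linear growth whose derivative has polynomial growth. Put
$$f(z)=z/\rho^2-\delta(z/\rho)/\rho .$$

Compress $T$ to the hyperplane $\{g:\langle g,T\beta_0\rangle=0\}$. The resulting eigenvalues satisfy $\tau_{k+1}\le\tau_k'\le\tau_k$. Normalize the eigenfunctions $\psi_k$ by $\|\psi_k\|_C=1$, so that $\|\psi_k\|^2=1/\tau_k'$. Let $d=\lceil D\log n\rceil$. For $X_0\sim P_0$, decompose
$$X_0=z\,\frac{L_C\beta_0}{a^2}+\sum_{k\le d}\zeta_kL_C\psi_k+X^\perp,\qquad z=\langle X_0,\beta_0\rangle,\quad\zeta_k=\langle X_0,\psi_k\rangle .$$
Here $z$, $\zeta$ and $X^\perp$ are independent, and $\zeta\sim N(0,I_d)$.

For $h\in\mathbb R^d$, replace the coordinates $(z,\zeta)$ by $(x_0,x)$, where
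$$x=\zeta+f(z)h,\qquad x_0=z-h\cdot x .$$
Call the resulting curve $X$ and its law $P_h$. Put $\beta_h=\beta_0+\sum_kh_k\psi_k$. Then
$$\langle X,\beta_h\rangle=x_0+h\cdot x=z .$$
Hence $Y=z+e$ obeys the linear model with slope $\beta_h$, and the law of $Y$ does not depend on $h$. For $|h|\le1$, the linear growth of $f$ gives
$$\big(E|\langle X-X_0,g\rangle|^k\big)^{1/k}\le C|h|\sqrt k\,\|g\|_C . \tag{9}$$

Given $Y=y$, the variable $z$ has the $N(\rho^2y,\rho^2)$ density, which we denote by $\varphi_y$. The map $(z,\zeta)\mapsto(x_0,x)$ has Jacobian 1. The conditional density of $(x_0,x)$ is therefore
$$\varphi_y(z)\prod_k\phi\{x_k-f(z)h_k\},\qquad z=x_0+h\cdot x .$$
Its score for $h_k$ is
$$\zeta_k\Big\{y-\frac{\delta(z/\rho)}{\rho}\Big\}+h_kf(z)\Big(y-\frac z{\rho^2}\Big)+f'(z)\,x_k\,(h\cdot\zeta).$$
The first term has conditional second moment $R_\delta(\rho y)/\rho^2$. The other two have conditional $L^2$ norm at most $|h|$ times a polynomial in $|y|$, uniformly in $k$ and $d$.

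Under any design, each new selection is a function of the data already seen and of independent randomization. The likelihood is thus a product of these conditional densities and of factors free of $h$. The successive scores are martingale differences. Since $N=n/q$, the total Fisher information for $h_k$ satisfies
$$I_k(h)\le\rho^{-2}E_h\sum_{i=1}^NS_iR_\delta(\rho Y_i)+Cn|h| . \tag{10}$$

For the design given by a rule $\omega$, take $\delta=\delta_{\mu_\omega}$, which is permitted by (4). The first term in (10) equals $nJ(\omega)$.

For an arbitrary design, take $\delta=\delta_{\mu^*}$ and use $S_iR_\delta\le cS_i+(R_\delta-c)_+$. By (3),
$$N\,E\{R_\delta(\Theta)-c\}_+=n(r^*-c).$$
The budget constraint then bounds the first term in (10) by $n(J^*+o(1))$.

### B.5 Lower bound

Let $J$ denote $J(\omega)$ or $J^*$, according to the case. Fix $\varepsilon>0$. Choose a smooth, compactly supported density with mean zero, variance at most 1 and Fisher information at most $1+\varepsilon$. Draw $\chi_k$ independently from it, and put $h_k=s\sqrt{\tau_k'}\,\chi_k$.

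Then $|h|\le Cs=o(\eta)$ and $\|\beta_h-\beta_0\|^2\le Cs^2d\le C\log n$. Together with (9), this shows that $(P_h,\beta_h)\in\mathcal N_n$ for large $n$. The functions $\sqrt{\tau_k'}\,\psi_k$ are orthonormal in $\mathcal H$, so the induced distribution $\Pi$ satisfies the moment condition in Section 2.2.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error of a parameter from below by the reciprocal of the prior information plus the average Fisher information. We apply it to each estimate $\langle\tilde\beta,T\psi_k\rangle$ of $h_k$. By Bessel's inequality and (10),
$$\mathcal R_n\ge\sum_{k\le d}\frac1{n(J+o(1))+(1+\varepsilon)/(s^2\tau_k')}\ge\frac{1-o(1)}{1+\varepsilon}\cdot\frac1n\sum_{k\le d}\frac{\tau_k'}{J\tau_k'+\lambda}.$$
By interlacing, replacing $\tau_k'$ by $\tau_k$ changes the last sum by at most $1/J$. The omitted terms contribute at most $\lambda^{-1}\sum_{k>d}\tau_k=o(D)$. Hence
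$$\mathcal R_n\ge\frac{1-o(1)}{1+\varepsilon}\,B(nJ).$$
Letting $\varepsilon\to0$ completes the proof of Theorem 2.1. ∎
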